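# Lower Bounds for Monotone Influence Estimation Without Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a deterministic recursion predict a cascade as reliably as Monte-Carlo simulation, at a comparable cost? For the independent cascade model with a fixed horizon $T$, the dynamic message-passing algorithm of Lokhov and Saad takes linear time and never underestimates the spread. It is exact if the graph has no loop shorter than $2T+1$. We prove limits on improving these guarantees by any *monotone scheme*: a fixed sequence of updates, each an arbitrary non-decreasing function of at most $m^{\delta}$ earlier values. Here $m$ is the size of the graph and $\delta$ is a small constant. The scheme may be tailored to the graph, but it must work for all parameter values.

First, for $0<\epsilon<\beta\le 1/2$, there are graphs on which $m^{1+\beta-\epsilon}$ updates cannot approximate the influence of one seed, at a constant horizon, within a factor $o(m^{1-\beta})$. A factor $m$ is trivial. Second, for every even $T$, there are graphs with no loop shorter than $2T$ on which estimating all marginals to additive error $0.49$ takes $m^{2-\epsilon}$ updates. The exponent $2$ is optimal. In both cases, random sampling resolves the hard instances with $O(m\log m)$ monotone updates. The bounds use no complexity assumptions. They do not apply to non-monotone updates.

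## 1. Introduction

Influence estimation asks for the expected number of nodes that a spreading process reaches. In the Independent Cascade (IC) model (Kempe et al., 2003), computing it exactly is #P-hard (Chen et al., 2010), and the usual remedy is to average simulations. Lokhov and Saad (2019) proposed dynamic message passing (DMP) as a deterministic alternative. On a graph with $m$ nodes and edges in total, DMP estimates all activation probabilities at time $T$ in $O(mT)$ operations. Its estimates are always upper bounds, and they are exact when every loop has length at least $2T+1$.

Short loops can make DMP inaccurate. One might hope to repair it with richer messages, better update functions or preprocessing of the graph, while keeping the cost nearly linear. We show that no repair built from monotone updates can succeed in the worst case.

- **Total influence (Theorem 4).** For every $\eta>0$ there is a constant horizon at which monotone schemes with $m^{1+o(1)}$ updates, each reading $m^{o(1)}$ values, cannot guarantee an approximation factor $m^{1-\eta}$. Even a factor $o(\sqrt m)$ requires $m^{3/2-\epsilon}$ updates.
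- **Marginals (Theorem 5).** For even $T$, the loop condition of Lokhov and Saad is a sharp computational threshold for these schemes. With no loop shorter than $2T+1$, linearly many updates give all marginals exactly. If loops of length $2T$ are allowed, additive error $0.49$ can require $m^{2-\epsilon}$ updates.

A Monte-Carlo run is itself a monotone scheme once its random numbers are fixed. The bounds therefore measure the cost of giving up randomness within one class of algorithms.

## 2. Related work

### 2.1 Sampling methods

For given parameters, $O(\eta^{-2}\log m)$ simulations estimate all marginals to additive error $\eta$ with high probability. By the argument of Adleman (1978), roughly $m$ times as many simulations can be fixed in advance so that they work for all parameters at once. This gives a monotone scheme of nearly quadratic size (Observation 7). Theorem 5 shows that the overhead is essentially unavoidable.

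### 2.2 Analytical methods

Besides DMP, deterministic estimators include SteadyStateSpread (Aggarwal et al., 2011) and the nonbacktracking bounds of Abbe et al. (2017). Požar and Krész (2026) compare many such methods and develop recursions with larger cavities. Hiraoka (2026) analyzes why the standard message-passing equations can fail on loopy networks. These works concern particular recursions. We are not aware of an earlier superlinear lower bound for approximate influence estimation at a constant horizon that allows arbitrary monotone updates.

### 2.3 Additional related work

Our schemes are the *monotone real circuits* of Pudlák (1997) and Haken and Cook (1999). Lemma 3 adapts the fence argument of Haken and Cook and the criterion of Jukna (1999), both relatives of the approximation method of Razborov (1985). Our contributions are the hard networks and the way the hard parameters are adapted to the scheme.

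The closest predecessors of Theorem 4 are the cubic monotone bound for the exact Boolean matrix product (Pratt, 1975) and the nearly cubic bound for triangle detection (Alon and Boppana, 1987). At $\beta=1/2$, our proof gives a nearly cubic bound for a much easier task: telling a product with half of its entries equal to one from a product with a polynomially small fraction of ones.

The closest predecessor of Theorem 5 is due to Find et al. (2016). They construct matrices with OR-circuits of size $O(m)$ that need $\Omega(m^{3/2}/\log^2 m)$ additions. In our terms, this bounds schemes that compute marginals *exactly* using only the update $1-(1-x)(1-y)$. Theorem 5 has the optimal exponent, allows arbitrary monotone updates, and tolerates an error close to $1/2$.

Our constructions borrow four standard ideas: series composition (Moore and Shannon, 1956), rectangle-free relations (Mehlhorn, 1979; Pippenger, 1980), set systems with small intersections (Nisan and Wigderson, 1994), and the special role of unique intersections in set disjointness (Razborov, 1992).

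## 3. Model and Problem Definition

### 3.1 Model and influence function

Let $G=(V,E)$ be a directed graph, and put $m=|V|+|E|$. A *loop* is a cycle of the underlying undirected graph. Each edge $(i,j)$ is live with probability $b_{ij}$, and each node $i$ is a seed with probability $p_i(0)$, all independently. We call these $m$ numbers the *parameters* and write them as $\mathbf b$ and $\mathbf p_0$.

A node is active at time $T$ if a live path of length at most $T$ leads to it from a seed. The probability of this event is the *marginal* $p_i(T)$. The *influence* is $\sigma_T=\sum_i p_i(T)$.

### 3.2 Monotone schemes

**Definition 1.** A *monotone scheme* of size $Z$ and fan-in $k$ is a sequence of real variables. It starts with the parameters and continues with $Z$ updates, each a non-decreasing function of at most $k$ earlier variables. Some variables are designated as outputs. The functions and the wiring may depend arbitrarily on $G$ and $T$, but they are the same for all parameter values.

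We impose no locality, symmetry, continuity or bound on precision, and preprocessing is free. Without monotonicity the model would be trivial: $O(m)$ updates could pack all parameters into one real number and read off the exact marginals.

**Observation 2.** *DMP is a monotone scheme of size $O(mT)$ and fan-in $2$. So is one Monte-Carlo run with its random numbers fixed.*

Indeed, the DMP update is

$$\widehat p_{j\to i}(t)=1-[1-p_j(0)]\prod_{l\ne i:\,(l,j)\in E}\bigl[1-b_{lj}\,\widehat p_{l\to j}(t-1)\bigr],$$

and the marginal estimates use the full product. These expressions are built from $xy$ and $1-(1-x)(1-y)$, which are non-decreasing on $[0,1]^2$. Prefix and suffix products give all messages leaving $j$ at a cost linear in its degree. A Monte-Carlo run compares each parameter with a uniformly drawn threshold and then performs $T$ rounds of AND and OR operations.

Definition 1 also covers DMP on fixed spanning trees, any fixed number of iterations of SteadyStateSpread, and versions of the recursion above that exclude several nodes.

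## 4. The Fence Method

No fixed distribution of parameters can be hard for all small schemes, because a small fixed sample succeeds on most draws from it. The hard parameters must depend on the scheme. We therefore extract a limited number of constraints from the scheme, and then choose parameters that satisfy all of them.

Let $\Omega$ be a finite set of *switches*. Each parameter is either held fixed or attached to one switch. In the second case it takes a high value when the switch is on and a low value when it is off. A *configuration* $x\subseteq\Omega$ is the set of switches that are on. We write $g(x)$ for the resulting value of a variable $g$.

Fix integers $w,s\ge2$ and a family of subsets of $\Omega$ called *short*. We require that the empty set and all singletons are short, and that every short set has fewer than $w$ elements. A family $\mathcal Y$ of configurations is *thin* if, for every $C\subseteq\Omega$ with $|C|<s$, there is a short set $\tau(C)$ disjoint from $C$ such that

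$$\text{no } y\in\mathcal Y \text{ satisfies both } y\cap C=\emptyset \text{ and } y\supseteq\tau(C). \tag{1}$$

**Lemma 3 (Fences).** *For a monotone scheme of size $Z$ and fan-in $k$, there are a list $\mathcal D$ of at most $Z(ks)^w$ sets that are not short, and thin families $\mathcal Y_1,\dots,\mathcal Y_Z$, with the following property. For every variable $g$ and every $y\notin\bigcup_i\mathcal Y_i$, there is a set $C$ with $|C|<s$ such that*

$$g(x)\le g(y)$$

*whenever $x$ is disjoint from $C$ and contains no member of $\mathcal D$.*

The proof is in Appendix C. In both applications we find a configuration $y$ of small spread outside the thin families, and then a configuration $x$ of large spread that meets the last condition.

## 5. Lower Bounds for Influence Estimation

### 5.1 Estimating the total influence

**Theorem 4 (Cost versus accuracy).** *Let $0<\epsilon<\beta\le1/2$. There are constants $T,c,\delta>0$ and arbitrarily large directed acyclic graphs, each with one fixed seed, with the following property. For every monotone scheme of size at most $m^{1+\beta-\epsilon}$ and fan-in at most $m^\delta$, with output $\widehat\sigma$, there are transmission probabilities $\mathbf b,\mathbf b'$ such that*

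$$\sigma_T(\mathbf b)\ge cm,\qquad \sigma_T(\mathbf b')\le m^\beta/c,\qquad \widehat\sigma(\mathbf b)\le\widehat\sigma(\mathbf b').$$

*On these graphs $\sigma_T=\sigma_\infty$.*

The proof is in Appendix A. If such a scheme guarantees $\sigma_T\le\widehat\sigma\le\alpha\sigma_T$ for all $\mathbf b$, then $\alpha\ge c^2m^{1-\beta}$. The constant estimate $\widehat\sigma=|V|$ already achieves $\alpha\le m$. Since $\beta$ can be arbitrarily small, schemes of nearly linear size cannot improve this exponent uniformly over constant horizons. In contrast, a constant number of simulations distinguishes the two cases with probability $0.99$.

### 5.2 Estimating the marginals

For the full vector of marginals, which is what DMP computes, the bound becomes nearly quadratic. It holds even when $\mathbf b$ is fixed and known in advance.

**Theorem 5 (Quadratic cost at loop length $2T$).** *Let $0<\epsilon<1$ and let $T\ge2$ be even. There are $\delta>0$ and arbitrarily large directed acyclic graphs, with $\mathbf b\equiv1$ and no loop shorter than $2T$, with the following property. For every monotone scheme of size at most $m^{2-\epsilon}$ and fan-in at most $m^\delta$, with outputs $(\widehat p_v)_{v\in V}$, there are a node $v$ and initial conditions $\mathbf p_0,\mathbf p_0'$ such that*

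$$p_v(T;\mathbf p_0)\ge1-m^{-\delta},\qquad p_v(T;\mathbf p_0')\le m^{-\delta},\qquad \widehat p_v(\mathbf p_0)\le\widehat p_v(\mathbf p_0').$$

The proof is in Appendix B. The worst-case additive error of such a scheme is at least $1/2-m^{-\delta}$. If the scheme always overestimates, as DMP does, the error is at least $1-2m^{-\delta}$.

Lokhov and Saad also suggest using upper bounds to discard weak spreaders. Reversing the edges gives a lower bound for scoring all candidates.

**Corollary 6.** *For $0<\epsilon<1$ there are $\delta>0$ and arbitrarily large graphs on which the following holds. Let $\sigma_4(v)$ be the influence of the single seed $v$ at time $4$. A monotone scheme of fan-in at most $m^\delta$ whose outputs satisfy $\sigma_4(v)\le\widehat\sigma_v\le m^\delta\sigma_4(v)$ for all $v$ and $\mathbf b$ has size greater than $m^{2-\epsilon}$.*

### 5.3 A matching upper bound

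The standard argument of Adleman shows that the exponent $2$ in Theorem 5 cannot be raised.

**Observation 7.** *For every $G$, $T\ge1$ and $0<\eta<1$, there is a monotone scheme of fan-in $2$ and size $O(m^2T\eta^{-2}\log(2m/\eta))$ that estimates all marginals to additive error $\eta$ for all parameters.*

*Proof.* Put $K=\lceil2m/\eta\rceil$ and average $R$ independent Monte-Carlo runs. Consider the parameter vectors whose entries are multiples of $1/K$. By Hoeffding's inequality, some marginal is off by more than $\eta/2$ at one of these vectors with probability at most $2m(K+1)^me^{-R\eta^2/2}$. This is below one for some $R=O(m\eta^{-2}\log(2m/\eta))$. Fix thresholds for which no such error occurs.

Every parameter vector lies between its downward and upward roundings to this grid. Rounding changes each true marginal by at most $m/K\le\eta/2$. The claim follows because the estimates are monotone. ∎

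## 6. Conclusions

Among monotone schemes, DMP cannot be given a useful worst-case guarantee while remaining nearly linear in size. For all marginals at a fixed even horizon, the optimal cost jumps from linear to nearly quadratic as soon as the loop condition of Lokhov and Saad is relaxed by one. Beyond that point, fixing a large Monte-Carlo sample is essentially optimal.

These worst-case results are consistent with the good accuracy of DMP on many real networks. They do not cover updates that subtract estimates, as inclusion–exclusion does, or wiring chosen after seeing the varying parameters. Theorem 5 also uses initial conditions of different total budgets, so it does not cover schemes designed for a single budget.

For the total influence of a seed within a factor $o(\sqrt m)$, we have proved the exponent $3/2$ only as a lower bound. We do not know whether it is tight.

## Appendix A. Proof of Theorem 4

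Fix the constants

$$w=\lceil12/\epsilon\rceil,\qquad \delta=\frac{\epsilon}{8w},\qquad L=\lceil8w/\delta\rceil,\qquad T=4L+1.$$

For a large integer $n$, put

$$N=\lceil n^{1-\beta}\rceil,\quad h=\lceil n^\beta\rceil,\quad s=\lfloor n^\delta\rfloor,\quad q=n^{-\delta/(8w)},\quad \rho=n^{-\epsilon/4}.$$

Note that $h\le N$. Implicit constants depend only on $\beta$ and $\epsilon$.

**The network.** A *stage* has an entrance node, three layers $I,W,J$ of sizes $N,h,h$, and an exit node. Its edges are:

- an edge of probability $1/N$ from the entrance to each node of $I$;
- all edges in $\Omega=(I\times W)\cup(W\times J)$;
- an edge of probability $1/h$ from each node of $J$ to the exit.

In configuration $x\subseteq\Omega$, the edges of $x$ have probability $1$ and the other edges of $\Omega$ have probability $0$.

Join $L$ stages in series, identifying each exit with the next entrance, and use the same configuration in every stage. The first entrance is the seed. Attach $n$ leaves to the last exit by edges of probability $1$. Then $m=\Theta(n)$, and every directed path has length at most $T$.

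A *2-path* is a pair of edges $(i,u),(u,j)$ with $i\in I$, $u\in W$, $j\in J$. Let $f(x)$ be the fraction of pairs in $I\times J$ joined by a 2-path of $x$. The probability $r(x)$ that a live path crosses a stage satisfies

$$e^{-2}f(x)\le r(x)\le f(x).$$

The upper bound is a union bound. For the lower bound, consider the event that $i$ has the only live entrance edge and $j$ has the only live exit edge. These events are disjoint, and each has probability at least $e^{-2}/(Nh)$.

The stages are independent, and each layer $I$ contains at most one active node in expectation. Hence

$$n\bigl(e^{-2}f(x)\bigr)^L\le\sigma_T(x)\le1+L(2h+2)+nf(x)^L. \tag{2}$$

Call a subset of $\Omega$ *short* if it has fewer than $w$ edges and contains no 2-path.

**A random configuration.** Label the nodes independently. Each node of $I\cup J$ is *marked* with probability $q$. Each node of $W$ is labelled *in* or *out* with equal probability. Define $y$ by

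$$(i,u)\in y\iff i\text{ is marked or }u\text{ is in},\qquad (u,j)\in y\iff j\text{ is marked or }u\text{ is out}.$$

We use the following lemma, proved in Appendix C.

**Lemma 8.** *For large $n$, every thin family contains $y$ with probability at most $\exp(-n^{\delta/12})$.*

*Proof of Theorem 4.* Apply Lemma 3 to the scheme. Since $(ks)^w=O(n^{2\delta w})=O(n^{\epsilon/4})$,

$$|\mathcal D|=O(n^{1+\beta-3\epsilon/4}). \tag{3}$$

*A configuration of small influence.* Every 2-path of $y$ has a marked end. Thus $\mathbb E f(y)\le2q$, and $f(y)\le4q$ with probability at least $1/2$. By Lemma 8 and a union bound, we can fix such a $y$ outside all the thin families. Since $q^L\le1/n$, inequality (2) gives $\sigma_T(y)=O(n^\beta)$. Let $C$ be the set that Lemma 3 provides for $y$ and the output $\widehat\sigma$.

*A configuration of large influence.* Form $x_0$ by including edges independently, those of $I\times W$ with probability $\rho$ and those of $W\times J$ with probability $1/(\rho h)$. The second probability is at most $\rho$, because $\epsilon<\beta$. Each 2-path lies in $x_0$ with probability $1/h$, so

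$$\mathbb E f(x_0)=1-(1-1/h)^h\ge1-1/e.$$

In each member of $\mathcal D$ that contains a 2-path, select one such path in advance. Obtain $x$ from $x_0$ by deleting the edges of $C$ and the first edge of every selected path that lies in $x_0$.

We count the 2-paths lost. A selected path lies in $x_0$ with probability $1/h$. Given that it does, its first edge lies on $1+(h-1)/(\rho h)\le2/\rho$ of the 2-paths of $x_0$ in expectation. Each edge of $C$ lies on at most $N/h$ of them in expectation. By (3),

$$\mathbb E\,[f(x_0)-f(x)]\le\frac1{Nh}\left(\frac{2|\mathcal D|}{\rho h}+\frac{sN}{h}\right)=O(n^{-\epsilon/2})+O(n^{\delta-2\beta})=o(1).$$

By construction, $x$ contains no member of $\mathcal D$ that has a 2-path. Every other member has at least $w$ edges, so $x_0$ contains one of them with probability at most $|\mathcal D|\rho^w\le|\mathcal D|n^{-3}=o(1)$.

Since $f\le 1$ and $1-1/e>1/2$, some outcome $x$ has $f(x)\ge1/2$, is disjoint from $C$, and contains no member of $\mathcal D$. Lemma 3 gives $\widehat\sigma(x)\le\widehat\sigma(y)$, while (2) gives $\sigma_T(x)\ge(2e^2)^{-L}n$. As $m=\Theta(n)$, the theorem follows. ∎

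## Appendix B. Proofs of Theorem 5 and Corollary 6

A *rectangle* in $A\times B$ is a set $A'\times B'$. For a relation $M\subseteq A\times B$, write $M_v=\{a:(a,v)\in M\}$. We need a union of few rectangles that loses all its large rectangles when a small fraction of its pairs is removed. The following lemma is proved in Appendix C.

**Lemma 9.** *For every $0<\theta<1$ there are an integer $s\ge2$ and a constant $0<\gamma<\theta$ such that the following holds for infinitely many $N$. There are sets $A,B$ with $|A|=N$ and $N^{1-\theta}\le|B|\le N$, relations $U\subseteq M\subseteq A\times B$, and a number $\mu\ge N^{1-\theta}$ such that:*

1. *$M$ is a union of at most $N^\theta$ rectangles;*
2. *$U$ contains no rectangle with both sides of size $s$;*
3. *$|U_v|\ge\mu$ and $|M_v\setminus U_v|\le\mu N^{-\gamma}$ for every $v\in B$.*

*Proof of Theorem 5.* Apply Lemma 9 with $\theta=\epsilon/7$ and $N$ large. Put

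$$\delta=\gamma/8,\qquad w=\lceil12/\gamma\rceil,\qquad \rho=N^{-\gamma/2},\qquad \lambda=N^{3\gamma/4}/\mu<1.$$

*The network.* Take the nodes $A\cup B$. For each rectangle $A'\times B'$ in property 1, add a hub with edges from $A'$ and edges to $B'$. This graph is bipartite, so its loops have length at least $4$. Replace every edge by a directed path of length $T/2$, and set $\mathbf b\equiv1$. Now every loop has length at least $2T$, and $N\le m=O(N^{1+\theta})$. For large $N$, the scheme therefore satisfies

$$Z\le N^{2-4\theta},\qquad k\le m^\delta\le\tfrac12N^{\gamma/4}. \tag{4}$$

The switches are $\Omega=A$. In configuration $x$, set $p_a(0)=\lambda$ for $a\in x$, and set all other seeding probabilities to zero. For $v\in B$,

$$p_v(T;x)=1-(1-\lambda)^{|x\cap M_v|}. \tag{5}$$

Call a set short if it has fewer than $w$ elements, and apply Lemma 3.

*Escaping the thin families.* For a thin family $\mathcal Y$, grow a tree of sets from $\emptyset$. A node $C$ with $|C|<s$ has the children $C\cup\{a\}$ for $a\in\tau(C)$. By (1), a member of $\mathcal Y$ that is disjoint from $C$ is disjoint from one of its children. So each member of $\mathcal Y$ is disjoint from one of the at most $w^s$ sets at depth $s$.

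Collect these sets over all $Z$ thin families. This gives a list $\mathcal C$ of at most $Zw^s$ sets of size $s$. A configuration that meets every set in $\mathcal C$ lies in none of the families.

*A configuration with a small marginal.* By property 2, each set in $\mathcal C$ is contained in $U_v$ for fewer than $s$ nodes $v$. Hence for some $v\in B$, the number of sets of $\mathcal C$ contained in $U_v$ is at most

$$\frac{sw^sZ}{|B|}\le sw^sN^{1-3\theta}\le\mu N^{-\gamma}.$$

Let $y$ consist of $A\setminus U_v$ together with one element from each of these sets. Then $y$ meets every set in $\mathcal C$. By property 3, $|y\cap M_v|\le2\mu N^{-\gamma}$. Equations (4) and (5) give

$$p_v(T;y)\le2N^{-\gamma/4}\le m^{-\delta}.$$

Let $C$ be the set that Lemma 3 provides for $y$ and the output $\widehat p_v$.

*A configuration with a large marginal.* Include each element of $U_v\setminus C$ in $x$ independently with probability $\rho$. The probability that $x$ contains a member of $\mathcal D$ is at most

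$$Z(ks\rho)^w\le N^2s^wN^{-\gamma w/4}\le s^w/N.$$

Also $\mathbb E|x|\ge\rho(\mu-s)\to\infty$, so $|x|\ge\rho\mu/2$ with probability $1-o(1)$ by Chebyshev's inequality. Fix an $x$ of at least this size that contains no member of $\mathcal D$. Then $\widehat p_v(x)\le\widehat p_v(y)$ by Lemma 3, while

$$p_v(T;x)\ge1-e^{-\lambda\rho\mu/2}=1-\exp(-N^{\gamma/4}/2)\ge1-m^{-\delta}.\qquad∎$$

*Proof of Corollary 6.* Take the network above with $T=2$ and reverse its edges. Add a node $o$ with an edge from each $a\in A$, and attach $\Lambda=\lceil N^{1+\theta}\rceil$ leaves to $o$ by edges of probability $1$. Then $m=\Theta(N^{1+\theta})$, so (4) holds for a scheme of size at most $m^{2-\epsilon}$.

In configuration $x$, set $b_{ao}=\lambda$ for $a\in x$ and $b_{ao}=0$ otherwise. The seed $v\in B$ activates $o$ with the probability in (5). Thus $\sigma_4(v)$ equals $\Lambda$ times that probability, plus $O(N)$.

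The preceding proof gives $v,x,y$ with $\widehat\sigma_v(x)\le\widehat\sigma_v(y)$. The true influence of $v$ under $x$ exceeds that under $y$ by a factor of order at least $N^{\gamma/4}$. For large $N$ this is more than $m^\delta$, a contradiction. ∎

## Appendix C. Proofs of technical Lemmas

*Proof of Lemma 3.* We maintain two families $\mathcal X,\mathcal Y$ of configurations, both initially $2^\Omega$. For a variable $g$, define fences as follows.

- A *fence of $x\in\mathcal X$ at $g$* is a short set $\tau\subseteq x$ such that $g(y)\ge g(x)$ for all $y\in\mathcal Y$ containing $\tau$.
- A *fence of $y\in\mathcal Y$ at $g$* is a set $C$, disjoint from $y$ and with $|C|<s$, such that $g(x)\le g(y)$ for all $x\in\mathcal X$ disjoint from $C$.

A fence remains a fence when configurations are deleted from either family. We process the variables in order, deleting configurations so that every survivor has a fence at every processed variable.

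For a fixed parameter, the empty set is a fence on both sides. For a parameter attached to the switch $e$, the fences are $x\cap\{e\}$ and $\{e\}\setminus y$.

Now let $g$ be an update. For $y\in\mathcal Y$, let $C^*(y)$ be the union of one fence of $y$ at each argument of $g$. It is disjoint from $y$ and has at most $ks$ elements. Since the update is non-decreasing,

$$x\in\mathcal X\ \text{ and }\ g(x)>g(y)\quad\Longrightarrow\quad x\cap C^*(y)\ne\emptyset. \tag{6}$$

*Step 1.* Let $\mathcal X'$ consist of the members of $\mathcal X$ with no fence at $g$. Grow a tree of sets from $\emptyset$, expanding a node $\tau$ if it is short and contained in some member of $\mathcal X'$.

To expand $\tau$, choose $x\in\mathcal X'$ containing $\tau$ with $g(x)$ smallest. Since $\tau$ is not a fence of $x$, some $y\in\mathcal Y$ contains $\tau$ and has $g(y)<g(x)$. Give $\tau$ the children $\tau\cup\{e\}$ for $e\in C^*(y)$. They are strictly larger than $\tau$, because $C^*(y)$ is disjoint from $y$. Every $x'\in\mathcal X'$ containing $\tau$ has $g(x')\ge g(x)>g(y)$, so by (6) it contains a child of $\tau$.

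The tree has depth at most $w$ and at most $(ks)^w$ leaves. Every member of $\mathcal X'$ contains a leaf that is not short. Add these leaves to $\mathcal D$, and delete $\mathcal X'$ from $\mathcal X$.

*Step 2.* Let $\mathcal Y'$ consist of the members of $\mathcal Y$ with no fence at $g$, relative to the reduced $\mathcal X$. We show that $\mathcal Y'$ is thin.

Let $|C|<s$. If no member of $\mathcal Y'$ is disjoint from $C$, take $\tau(C)=\emptyset$. Otherwise choose such a member $y$ with $g(y)$ largest. Since $C$ is not a fence of $y$, some $x\in\mathcal X$ is disjoint from $C$ and has $g(x)>g(y)$. Let $\tau(C)$ be a fence of $x$ at $g$, which exists by Step 1. It is short and disjoint from $C$. Any $y'\in\mathcal Y'$ containing it has $g(y')\ge g(x)>g(y)$, and so meets $C$ by the choice of $y$. This proves (1). Record $\mathcal Y'$ as the thin family of this update, and delete it from $\mathcal Y$.

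At the end, $\mathcal X$ contains every configuration that contains no member of $\mathcal D$, and $\mathcal Y$ contains every configuration outside the recorded families. A fence of $y$ at $g$ is the required set $C$. ∎

*Proof of Lemma 8.* Let $\mathcal Y$ be thin. We reveal node labels in $R=\lceil n^{\delta/3}\rceil$ rounds, at most $2w$ labels per round.

At the start of a round, let $C$ be the set of edges of $\Omega\setminus y$ with both endpoints revealed. This set is determined by the revealed labels, and $|C|\le(2wR)^2<s$ for large $n$. Reveal the endpoints of the edges of $\tau(C)$ that are not yet revealed.

For a node of $I\cup J$, call the label *marked* favourable. For a node of $W$, call *in* favourable if an edge of $\tau(C)$ enters it, and *out* favourable if one leaves it. These cases are exclusive, because $\tau(C)$ contains no 2-path. The round *succeeds* if all newly revealed labels are favourable. Given the past, this has probability at least $q^{2w}=n^{-\delta/4}$, since $q\le 1/2$ for large $n$.

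Suppose a round succeeds. An edge of $\tau(C)$ with a newly revealed endpoint lies in $y$ by the definition of $y$. Any other edge of $\tau(C)$ lies in $y$ because it is not in $C$. So $y\supseteq\tau(C)$ and $y\cap C=\emptyset$, and (1) gives $y\notin\mathcal Y$. Therefore

$$\Pr[y\in\mathcal Y]\le(1-n^{-\delta/4})^R\le\exp(-n^{\delta/12}).\qquad∎$$

*Proof of Lemma 9.* We use Hoeffding's inequality in the following form. A sum of $t$ independent indicators exceeds its mean by $0.08t$ or more with probability at most $e^{-2(0.08)^2t}\le e^{-t/100}$, and the same bound holds for the lower tail.

Choose an integer $\kappa\ge8$ so large that $s=200\kappa$ and $\ell=1000s\kappa$ satisfy $2\log_2\ell\le\theta\kappa$. In particular, $1/\kappa<\theta$. Put $\gamma=1/(100\kappa)$ and $N=2^{\kappa t}$ for a large integer $t$.

*Rows and columns.* Split the ground set $[t]\times[\ell]\times[\ell]$ into $t$ blocks by the first coordinate. A *row* is the graph of a function $[t]\times[\ell]\to[\ell]$, so it has $\ell$ elements in each block. A uniformly random row shares at least $\kappa t$ elements with a given row with probability at most

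$$\binom{\ell t}{\kappa t}\ell^{-\kappa t}\le(e/\kappa)^{\kappa t}<1/N.$$

We can therefore greedily choose a set $A$ of $N$ rows, any two of which share fewer than $\kappa t$ elements.

Draw $N$ independent *columns*, each containing every element of the ground set independently with probability $1/\ell$. Let $\nu_r(a,v)$ be the number of elements common to row $a$ and column $v$ in block $r$. Define

$$M=\{(a,v):\nu_r(a,v)\ge1\text{ for all }r\},$$

$$U=\{(a,v)\in M:\nu_r(a,v)=1\text{ for at least }t/2\text{ blocks }r\}.$$

We will restrict both relations to a subset $B$ of the columns. This preserves properties 1 and 2.

*Property 1.* For each choice of one element per block, take the rectangle of rows and columns that contain all chosen elements. These $\ell^{2t}\le N^\theta$ rectangles have union $M$.

*Property 2.* Fix $s$ distinct rows, and call an element *shared* if it belongs to at least two of them. Each row has fewer than $s\kappa t$ shared elements. So it has more than $\ell/10$ shared elements in at most $10s\kappa t/\ell=t/100$ blocks.

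Condition on which shared elements a random column $v$ contains. The variables $\nu_r(a,v)$, over all blocks and all $s$ rows, are then independent. Each is a nonnegative integer constant plus a $\mathrm{Bin}(\ell',1/\ell)$ variable, where $\ell'\le\ell$ counts the unshared elements of $a$ in block $r$. It can equal $1$ only if the binomial takes one specified value in $\{0,1\}$. When $\ell'\ge0.9\ell$, this has probability at most

$$(1-1/\ell)^{\ell'-1}\le e^{-0.9+1/\ell}<0.41.$$

Thus each row has at most $0.42t$ blocks with $\nu_r=1$ in conditional expectation. By Hoeffding's inequality and independence, all $s$ rows belong to $U_v$ with probability at most $e^{-st/100}=e^{-2\kappa t}\le N^{-2}$. The columns are independent, so property 2 fails with probability at most $\binom Ns^2N^{-2s}\le1/4$.

*Property 3.* For a fixed row, the $\nu_r$ are independent $\mathrm{Bin}(\ell,1/\ell)$ variables. Since $\ell\ge1000$, the probability $\pi=\Pr[\nu_r\ge1]$ lies between $0.63$ and $0.633$. Also $\Pr[\nu_r=1]\ge1/e$, so $\Pr[\nu_r=1\mid\nu_r\ge1]>0.58$. The blocks remain independent given $(a,v)\in M$, and Hoeffding's inequality yields

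$$\mathbb E|M_v|=N\pi^t,\qquad \mathbb E|M_v\setminus U_v|\le N\pi^te^{-t/100}.$$

The variable $\Delta_v=|M_v|-\tfrac12e^{t/100}|M_v\setminus U_v|$ is at most $N$ and has mean at least $N\pi^t/2$. Call $v$ *good* if $\Delta_v\ge N\pi^t/4$. Each column is good with probability at least $\pi^t/4$, independently of the others. With probability $1-o(1)$, at least $N\pi^t/8$ columns are good. Fix an outcome where this and property 2 both hold.

A good column satisfies

$$N\pi^t/4\le|M_v|\le N,\qquad |M_v\setminus U_v|\le2e^{-t/100}|M_v|.$$

This range of $|M_v|$ is covered by $t+3$ intervals $[2\mu,4\mu)$ with $\mu\ge N\pi^t/8$. Choose the interval containing the most good columns, and let $B$ be those columns. Since $\pi>1/2$, both $|B|$ and $\mu$ are at least $N2^{-t}\ge N^{1-\theta}$ for large $t$. Finally, for $v\in B$ and large $t$,

$$|M_v\setminus U_v|\le8e^{-t/100}\mu\le2^{-t/100}\mu=\mu N^{-\gamma},$$

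and hence $|U_v|\ge2\mu-\mu=\mu$. ∎
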